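# All Geometric Partial Matchings of Random Points in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ red and $n$ blue points in the plane, the Hungarian algorithm finds minimum-cost matchings of all sizes in near-quadratic time. In the worst case, its augmenting paths alone have quadratic total length. We show that this barrier disappears when the points are drawn independently from a common density on a square, bounded above and below by positive constants. All $n$ matchings, listed by their augmenting paths, can then be computed exactly on a real RAM in expected time $O(n^{3/2}\operatorname{polylog} n)$ for squared Euclidean costs, and $O(n^{20/11}\operatorname{polylog} n)$ for Euclidean costs. The first $(1-\delta)n$ matchings take near-linear expected time, with polynomial dependence on $1/\delta$.

## 1 Introduction

Let $A$ be a set of $n$ red points and $B$ a set of $n$ blue points in the plane. An edge $(a,b)$ costs $c(a,b)=\|a-b\|^q$, where $q\in\{1,2\}$. We write $M_k$ for a minimum-cost *partial matching* of size $k$. Agarwal and Xiao [2] (see also the version with Chang [1]) implement the Hungarian algorithm [11] so that it finds $M_k$ in $O((n+k^2)\operatorname{polylog} n)$ time. On the way it finds $M_1,\dots,M_{k-1}$, each differing from the next by one augmenting path. This sequence is useful when the right size is not known in advance, and its costs form the *optimal transport profile* [14].

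Their analysis allows $2k-1$ edges for the $k$-th path, and this can be attained. Take red points $(-i,0)$ and blue points $(j,1)$ for $1\le i,j\le n$. Both costs are increasing and strictly convex in $i+j$, so $M_k$ pairs $i$ with $k+1-i$. Consecutive matchings then share no edge, and listing the changes takes quadratic time.

We ask whether this is typical. How long are the augmenting paths for random points, and can they be found without searching the whole matching each time?

### 1.1 Contributions

Fix a probability density on a square that is bounded above and below by positive constants. A *random instance* consists of $2n$ independent samples from this density, $n$ of each color. Hidden constants may depend on the two bounds. We use a real RAM with square roots, and we report $M_1,\dots,M_k$ by listing every edge of every augmenting path.

**Theorem 1.1.** *Let $A,B$ be a random instance with squared Euclidean costs, let $1\le k\le n$, and put $m=n/(n-k+1)$. The matchings $M_1,\dots,M_k$ can be computed exactly in expected time $O(n\min\{m,\sqrt n\}\operatorname{polylog} n)$.*

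**Theorem 1.2.** *In the same setting with Euclidean costs, $M_1,\dots,M_k$ can be computed exactly in expected time $O(n\min\{m^{9/2},n^{9/11}\}\operatorname{polylog} n)$.*

The expected total length of the augmenting paths obeys the same bounds. Note that $m\le1/\delta$ when $k\le(1-\delta)n$, and that $k=n$ is allowed. We do not claim that the exponents are optimal.

To our knowledge, the best previous bound for all sizes in the plane was near-quadratic, even for uniform points. Angrick *et al.* [3] take that bound as the baseline for their work on the line. Subquadratic algorithms are known for a *single* size. These include cost scaling [1] and the divide-and-conquer algorithm of Gattani, Raghvendra, and Shirzadian [9, 15]. The latter finds a perfect matching between samples of any common distribution in roughly $n^{7/4}$ expected time, but its intermediate matchings need not be optimal.

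After fixing notation in Section 2, we give the algorithm in Section 3. We view the Hungarian algorithm as a process in time. During a short interval only edges of small reduced cost matter, so we compress the graph around those edges and recurse on the two halves of the interval. This pattern comes from offline and parametric minimum spanning tree algorithms [6, 7].

In Section 4 we show that few edges have small positive reduced cost. As in the isolation lemma [13] and the smoothed analysis of successive shortest paths [4], we expose one random variable last. Those arguments use independent edge costs, whereas moving a point changes $n$ costs at once. We instead bound the area near the boundaries of certain weighted Voronoi cells.

## 2 Preliminaries

We write $\tilde O(\cdot)$ to hide polylogarithmic factors in $n$.

### 2.1 Matching at a price

An *instance* $X$ is a finite collection of red and blue points. The two colors may differ in number, and points may coincide if they have the same color. For a *price* $\lambda\ge0$, let
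$$W(X)=\max_M\bigl(\lambda|M|-\operatorname{cost}(M)\bigr).$$
A maximizer is *optimal at price $\lambda$*, and it has minimum cost for its size.

Given potentials $y$, the *reduced cost* of an edge is $c_y(a,b)=c(a,b)-y(a)+y(b)$. The edge is *admissible* if its reduced cost is zero. We call $y$ *feasible* if all reduced costs are nonnegative, $y\le\lambda$ on red points, and $y\ge0$ on blue points. In that case
$$\sum_a(\lambda-y(a))+\sum_b y(b)\ \ge\ W(X),$$
and we call $y$ a *certificate* if equality holds.

By complementary slackness, a matching $M$ is optimal and a feasible $y$ is a certificate if and only if the following hold: the edges of $M$ are admissible, unmatched red points have potential $\lambda$, and unmatched blue points have potential $0$.

### 2.2 The Hungarian process

A *network* is a directed graph with arc costs and potentials such that $c_y(v,w)=c(v,w)-y(v)+y(w)\ge0$ on every arc. Some vertices with no incoming arcs are *sources*, and some with no outgoing arcs are *sinks*.

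Let $S$ be the set of vertices reachable from the sources by admissible arcs. The *Hungarian process* raises the potentials in $S$ at unit speed. Whenever $S$ contains a sink, it *augments*: it reverses an admissible source–sink path, negates the costs of its arcs, and makes both ends ordinary vertices. Potentials never decrease, and reduced costs change at speed at most $1$. One run of Dijkstra's algorithm advances the process to its next augmentation, or to any earlier time.

For an instance, we start at time $0$ with $y=0$ and all edges directed from red to blue. The red points are sources and the blue points are sinks. This is the Hungarian algorithm, and the reversed arcs form its matching. A matched red point can be entered only from its partner, so matching edges stay admissible. Hence at time $\lambda$ the matching is optimal at price $\lambda$, and the current *Hungarian potential* is a certificate.

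Reduced costs telescope along a path, so the $k$-th augmentation occurs at time
$$\lambda_k=\operatorname{cost}(M_k)-\operatorname{cost}(M_{k-1}).\tag{1}$$

**Lemma 2.1.** *Run the process on a network from any starting time. Call a vertex an* anchor *if it is currently a source or its potential has not changed. Then every vertex is reachable from an anchor by admissible arcs.*

*Proof.* Initially every vertex is an anchor. While $S$ is raised, its vertices remain reachable from sources. An admissible path to a vertex outside $S$ avoids $S$, so neither the path nor its anchor is affected.

Now consider an augmentation along $P$. Its sink has never been raised, so it is an anchor, and afterwards it reaches all of $P$. Any old path that meets $P$ can be resumed from its last vertex on $P$. Other paths are unaffected. □

The next lemma collects classical facts about extreme dual solutions (see Leonard [12]). For potentials $y$ and a point $x$, define
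$$\varphi_y(x)=\min\Bigl\{\lambda,\ \min_b\bigl(c(x,b)+y(b)\bigr)\Bigr\}.$$

**Lemma 2.2.** *Let $y$ be the Hungarian potential of $X$ at time $\lambda$.*

1. *For red $a$, we have $\lambda-y(a)=W(X)-W(X-a)$. For blue $b$, we have $y(b)=W(X+b')-W(X)$, where $b'$ is a copy of $b$.*
2. *For any new blue point $v$, the potential $y$ extends to a certificate for $X+v$.*
3. *There is a certificate $y^*$ for $X$ with $y^*(b)=W(X)-W(X-b)$ for all blue $b$. For any new red point $x$, we have $W(X+x)=W(X)+\lambda-\varphi_{y^*}(x)$.*

*Proof.* For part 1, observe that $y$ is feasible for $X-a$, and also for $X+b'$ if we set $y(b')=y(b)$. It suffices to show that it is a certificate for both.

Apply Lemma 2.1 from time $0$. Matched red points have positive potential, so every anchor is an unmatched red point or a blue point of potential $0$. For $X-a$, exchange matching and nonmatching edges along an admissible path from an anchor to $a$. For $X+b'$, do the same along a path to $b$, redirecting its last edge to $b'$. If the path is trivial, change nothing. In each case the resulting matching satisfies complementary slackness with $y$.

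For part 2, consider the possible partners of $v$. By part 1,
$$W(X+v)-W(X)=\max\Bigl\{0,\ \max_a\bigl(y(a)-c(a,v)\bigr)\Bigr\}.$$
Taking this number as $y(v)$ gives a certificate.

The certificate in part 3 comes from part 1 by exchanging the colors and replacing each potential $y$ by $\lambda-y$. The formula follows by considering the possible partners of $x$. □

### 2.3 Random instances

Scale the square to $\Omega=[0,\sqrt n]^2$, so that each point has density $\Theta(1/n)$. Almost surely, the alternating sum of edge costs along every path and every cycle is irrational. We assume this throughout.

Along admissible edges, such a sum telescopes to the difference of the end potentials. This has three consequences, which also hold for subinstances.

- The admissible edges form a forest, with at most one source and one sink in each tree.
- At a rational time, each tree contains at most one unmatched point.
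- At a rational price, the optimal matching is unique. Indeed, two optimal matchings would differ along admissible cycles, or along admissible paths with end potentials in $\{0,\lambda\}$.

Let $\eta_0$ be the largest power of two that is at most $n^{-10}$.

**Lemma 2.3.** *With probability $1-O(n^{-7})$:*

1. *$\operatorname{cost}(M_n)=O(n\log^2n)$;*
2. *every disk centered in $\Omega$ with radius $t\in[\log n,10\sqrt n]$ contains $\Theta(t^2)$ points of each color;*
3. *any two augmentation times differ by more than $\eta_0$.*

*Proof.* García Trillos and Slepčev [8, Theorem 1.1] prove the following for densities bounded above and below on the unit square. For any fixed $\beta$, with probability $1-O(n^{-\beta})$, the empirical measure of $n$ samples is within $\infty$-Wasserstein distance $O(n^{-1/2}\log^{3/4}n)$ of the underlying measure. By the triangle inequality and Hall's theorem, our scaled instance then has a perfect matching with edges of length $O(\log^{3/4}n)$. This gives part 1.

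Part 2 follows from Chernoff bounds for the cells of a grid of side about $(\log n)/10$.

For part 3, suppose that an augmentation at time $t$ is followed, within time $\eta_0$, by one whose last edge is $(a,b)$. Until then, the process agrees with the process on $X-b$. So $t$ is an augmentation time of $X-b$, and $c(a,b)\in[y(a),y(a)+\eta_0]$ for the potential $y$ of $X-b$ at time $t$. Given $X-b$, this confines $b$ to at most $n^2$ annuli, each of area $O(\sqrt n\,\eta_0)$ within $\Omega$. Summing over $b$ gives probability $O(n^{5/2}\eta_0)$. □

## 3 The Hungarian algorithm on compressed networks

Let $N(\lambda,\eta)$ be the number of edges whose reduced cost at time $\lambda$ lies in $(0,\eta]$. This quantity controls the search time.

The output length is controlled by a second quantity. The *regret* of $(a,b)$ at price $\lambda$ is the loss from forcing that edge into the matching:
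$$W(X)-W(X-a-b)-\lambda+c(a,b).$$
Let $R(\lambda,\eta)$ be the number of edges with regret in $(0,\eta]$.

**Theorem 3.1** (Time for all partial matchings)**.** *Suppose there is a constant $\gamma\ge0$ such that random instances satisfy*
$$\mathbb E\,[N(\lambda,\eta)+R(\lambda,\eta)]=\tilde O\bigl(n\eta(\lambda+1)^\gamma\bigr)\tag{2}$$
*uniformly for $\lambda\ge0$ and $\eta_0\le\eta\le1$. Then $M_1,\dots,M_k$ can be computed in expected time $\tilde O\bigl(n\min\{m,n^{1/(\gamma+2)}\}^{\gamma+1}\bigr)$.*

### 3.1 Algorithm description

We simulate the process in unit intervals up to time $\Lambda=\lceil n^{1/(\gamma+2)}\rceil$. Few augmentations remain after that, and we find them by ordinary Hungarian searches.

**Algorithm 1** All partial matchings

```
 1: function MATCH-ALL(A, B, k)
 2:     for λ = 0, 1, ..., Λ−1, while |M| < k do
 3:         G ← all points, and all arcs of reduced cost at most 1
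 4:         ADVANCE(G, λ, 1)
 5:     while |M| < k do
 6:         augment M using an ordinary Hungarian search

 7: function ADVANCE(G, λ, η)              ▷ moves G from time λ to λ+η
 8:     G' ← COMPRESS(G, η)
 9:     if η = η₀ or G' has no augmentation by time λ+η then
10:         run the process on G' until λ+η, using Dijkstra's algorithm
11:     else
12:         ADVANCE(G', λ, η/2)
13:         ADVANCE(G', λ+η/2, η/2)
14:     EXPAND(G', G)
```

The geometric steps use dynamic additively weighted nearest-neighbor structures. These take polylogarithmic expected amortized time per operation, both for $q=1$ [10] and for $q=2$ [5]. With them, a search in line 6 takes $\tilde O(n)$ time [1, 16].

For line 3, take each red point in turn. Repeatedly report and delete its weighted nearest blue neighbor until the reduced cost exceeds $1$, and then undo the deletions. There are fewer than $2n$ admissible edges, so this takes $\tilde O(n+N(\lambda,1))$ time. The omitted arcs cannot become admissible during the interval.

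### 3.2 COMPRESS and EXPAND

We maintain the invariant that the arcs of $G$ represent edge-disjoint, internally vertex-disjoint directed paths in the full network. The cost of an arc is the cost of its path, and likewise for reduced costs. Thus the admissible arcs of $G$ form a forest $F$. Calls start at rational times, so each tree of $F$ contains at most one source or sink.

Call an arc *nearly admissible* if its reduced cost at time $\lambda$ lies in $(0,\eta]$. Its path contains an edge with the same property, so $G$ has at most $N(\lambda,\eta)$ such arcs. COMPRESS proceeds as follows.

1. Discard the arcs of reduced cost greater than $\eta$.
2. Mark the endpoints of the nearly admissible arcs. Discard the trees of $F$ with no marked vertex, and mark the source or sink, if any, of each remaining tree.
3. Repeatedly discard unmarked leaves of the forest. *Retain* the marked vertices and those of remaining degree at least three.
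4. The remaining forest splits into paths between retained vertices. Replace each consistently directed path by one arc, and discard the other paths.

The network $G'$ consists of the retained vertices, the new arcs, and the nearly admissible arcs.

**Lemma 3.2.** *In $O(|G|)$ time,* COMPRESS *builds a network $G'$ of size $O(N(\lambda,\eta))$. During $[\lambda,\lambda+\eta]$, the processes on $G$ and $G'$ have corresponding augmenting paths and the same potentials on retained vertices.*

*Proof.* At most $4N(\lambda,\eta)$ vertices are marked, and every remaining leaf is marked. This gives the size bound.

The arcs discarded in step 1 never become admissible during the interval. Once they are removed, a tree discarded in step 2 is isolated. It does not contain both a source and a sink, so it has no augmentation. All other sources and sinks are retained.

A simple directed path between retained vertices avoids the parts discarded in step 3, and it traverses each path of step 4 entirely or not at all. An augmentation therefore reverses consistently directed paths as a whole and never changes the others. Since reduced costs are nonnegative, a path is admissible exactly when its replacement arc is. Hence the two processes have the same retained vertices in $S$ at all times. □

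The potentials of the discarded vertices appear to depend on the whole history of the interval. Lemma 2.1 lets us recover them from the final state.

**Lemma 3.3.** *Given $G'$ at time $\lambda+\eta$,* EXPAND *recovers $G$ at time $\lambda+\eta$ in $O(|G|)$ time.*

*Proof.* Orient each represented path according to its arc in $G'$, and update the sources and sinks. Let $y$ denote the true final potential. Initialize $\tilde y$ to the known value at retained vertices, to $\lambda+\eta$ at sources, and to the old potential elsewhere. Then $\tilde y\le y$. This inequality is preserved when we *relax* an arc $(v,w)$ by setting
$$\tilde y(w)\leftarrow\max\{\tilde y(w),\ \tilde y(v)-c(v,w)\}.$$

Root the trees of the original forest $F$. Using the final orientations, relax the upward arcs from the bottom up, and then the downward arcs from the top down. This relaxes every directed path of $F$ in order.

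By Lemma 2.1, any vertex $w$ is reached by an admissible path from an anchor. Take the suffix that starts at its last retained vertex, or the whole path if there is none. The first vertex of this suffix was initialized correctly. Its arcs all lie in $F$, because nearly admissible arcs have both ends retained. Therefore $\tilde y(w)=y(w)$. □

### 3.3 Running time

*Proof of Theorem 3.1.* Correctness follows from Lemmas 3.2 and 3.3 by induction.

A call recurses only if its interval contains an augmentation. So there are at most $2n$ calls at each of $O(\log n)$ depths, and the algorithm takes $\tilde O(n^3)$ time on any input satisfying our standing assumption. We may therefore ignore the failure event of Lemma 2.3.

By (1) and the monotonicity of the augmentation times,
$$\lambda_k\le\frac{\operatorname{cost}(M_n)}{n-k+1}\le\Lambda_k$$
for a deterministic integer $\Lambda_k=\tilde O(m)$. All calls thus lie within $[0,T]$, where $T=\min\{\Lambda,\Lambda_k\}$. Let $Z$ be the sum of $N(\lambda,\eta)+R(\lambda,\eta)$ over *all* dyadic intervals $[\lambda,\lambda+\eta]\subseteq[0,T]$ with $\eta_0\le\eta\le1$. These intervals are deterministic, so (2) gives $\mathbb EZ=\tilde O(nT^{\gamma+1})$.

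**Searches.** Charge each call for its runs of Dijkstra's algorithm, and for the COMPRESS and EXPAND steps of its children. By Lemma 2.3, line 10 handles at most one augmentation. Each call is therefore charged $\tilde O(1+N(\lambda,\eta))$. Including the top-level steps, the total is $\tilde O(nT+Z)$.

**Output.** Each new arc stores the list of arcs it replaces, so an augmenting path can be unpacked in $O(\log n)$ time per edge. Suppose an edge enters the matching at time $t$, within the dyadic interval $[\lambda,\lambda+\eta_0]$. This is the only augmentation in the interval, so the edge is absent from the unique optimum at price $\lambda$. The new matching contains the edge and falls short of that optimum by $t-\lambda$. Hence the edge is counted by $R(\lambda,\eta_0)$. At least half the edges of an augmenting path enter the matching, so these paths have total length at most $2Z$.

**Remaining augmentations.** Line 6 is reached only if $T=\Lambda$. By (1), at most $\operatorname{cost}(M_n)/\Lambda=\tilde O(n/\Lambda)$ augmentations occur after time $\Lambda$. They take $\tilde O(n^2/\Lambda)=\tilde O(n\Lambda^{\gamma+1})$ time. □

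## 4 Counting nearly admissible edges

It remains to prove (2), with $\gamma=0$ for squared Euclidean costs and $\gamma=7/2$ for Euclidean costs. Fix $\lambda\ge0$ and $\eta\in[\eta_0,1]$.

### 4.1 Reduction to an area bound

Single out one red point $x$ of the random instance $X$, and let $X^-=X-x$. For a certificate $y$ of $X^-$ and a blue point $b$, put
$$e_{y,b}(z)=c(z,b)+y(b)-\varphi_y(z)\ \ge\ 0.$$
The zero set of this function is a weighted Voronoi cell, clipped to a disk. We call
$$\{z\in\Omega:\ 0<e_{y,b}(z)\le\eta\}$$
the *collar* of $b$ under $y$.

**Lemma 4.1.** *For each blue $b$ there is a certificate $y$ of $X^-$, determined by $X^-$ and $b$, such that the reduced cost of $(x,b)$ in $X$ at time $\lambda$ equals $e_{y,b}(x)$. The same statement holds for the regret of $(x,b)$.*

*Proof.* For the regret, take the certificate $y^*$ of $X^-$ from Lemma 2.2(3). Then
$$W(X)-W(X^--b)-\lambda+c(x,b)=y^*(b)-\varphi_{y^*}(x)+c(x,b).$$

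For the reduced cost, let $b'$ be a copy of $b$, and let $y^*$ instead be the certificate of $Y=X^-+b'$ from Lemma 2.2(3). We have
$$y^*(b)=y^*(b')=W(Y)-W(X^-).$$
Dropping $b'$ therefore leaves a certificate of $X^-$, and it does not change $\varphi_{y^*}$. By Lemma 2.2(1), the reduced cost of $(x,b)$ is
$$c(x,b)-\lambda+W(Y+x)-W(X^-)=c(x,b)-\varphi_{y^*}(x)+y^*(b).\qquad\square$$

Now let each blue point $b$ have its own certificate of $X^-$, chosen as a function of $X^-$. Let $\mathcal A$ be the sum of the areas of the resulting $n$ collars. There are $n$ choices of $x$, and $x$ has density $O(1/n)$ independently of $X^-$. By Lemma 4.1, it suffices to prove that every such choice of certificates satisfies
$$\mathbb E\mathcal A=\tilde O\bigl(n\eta(\lambda+1)^\gamma\bigr).$$

The cells come from different diagrams and may overlap. What ties them together is that all their certificates satisfy complementary slackness with one matching. For the rest of the section, $M$ is an optimal matching of $X^-$ at price $\lambda$. It has minimum cost for its size, so $\operatorname{cost}(M)\le\operatorname{cost}(M_n)$.

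### 4.2 Squared Euclidean costs

Let $\sigma_b$ be the distance from $b$ to the nearest other blue point. Using the certificate $y$ chosen for $b$, let $\rho_b$ be the largest distance from $b$ to a point $z\in\Omega$ with $e_{y,b}(z)\le1$. Set $\rho_b=0$ if there is no such point.

**Lemma 4.2.** *For $q=2$, the collar of $b$ has area $O(\eta(1+\rho_b/\sigma_b))$.*

*Proof.* The function $e_{y,b}$ is the maximum of $\|z-b\|^2+y(b)-\lambda$ and the affine functions
$$\|z-b\|^2-\|z-d\|^2+y(b)-y(d),\qquad d\in B.$$
In particular, it is convex. The part of the collar where the first function attains the maximum lies in an annulus of area at most $\pi\eta$.

Almost everywhere on the rest of the collar, the gradient is $2(d-b)$ for some $d\ne b$, and so has norm at least $2\sigma_b$. For $0<t\le\eta$, the level set $\{e_{y,b}=t\}\cap\Omega$ lies on the boundary of a convex subset of a disk of radius $\rho_b$. Its length is therefore at most $2\pi\rho_b$. By the coarea formula, this part of the collar has area at most $\pi\eta\rho_b/\sigma_b$. □

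We do not bound each radius individually. Instead, we charge a large radius to many long edges of $M$.

**Lemma 4.3.** *For $q=2$, we have $\mathbb E\sum_b\rho_b^2=\tilde O(n)$.*

*Proof.* The sum is always at most $2n^2$, so we may assume the event of Lemma 2.3. Radii below $10\log n$ contribute $\tilde O(n)$.

Suppose that $\rho=\rho_b\ge10\log n$ is attained at $z$. Let $D_b$ be the disk of radius $\rho/10$ about the midpoint of $zb$, and let $a$ be any red point of $X^-$ in $D_b$. Both $b$ and $z$ are within distance $0.6\rho$ of $a$. Feasibility gives $y(a)\le y(b)+0.36\rho^2$, and hence
$$\varphi_y(z)\ \ge\ \rho^2+y(b)-1\ \ge\ y(a)+0.49\rho^2.$$
It follows that $y(a)<\lambda$, so $M$ matches $a$ to some $d$, and $y(d)\le y(a)$. Since $\varphi_y(z)\le\|z-d\|^2+y(d)$, we get $\|z-d\|\ge0.7\rho$. Thus $\|a-d\|\ge\rho/10$.

The disk $D_b$ contains $\Theta(\rho^2)$ red points. Their edges in $M$ therefore cost at least a constant times $\rho^4$ in total.

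Now fix $t\ge10\log n$, and consider the blue points with $t\le\rho_b<2t$. Choose a maximal subset with pairwise distances greater than $4t$. Its disks $D_b$ are disjoint, so it has $O(\operatorname{cost}(M)/t^4)$ members. Each member has $O(t^2)$ blue points within distance $4t$. This range of radii thus contributes $O(\operatorname{cost}(M))=\tilde O(n)$ to the sum, and $O(\log n)$ ranges cover all radii. □

The following lemma, together with Lemma 4.1 and Theorem 3.1, proves Theorem 1.1.

**Lemma 4.4.** *For $q=2$, we have $\mathbb E\mathcal A=\tilde O(n\eta)$.*

*Proof.* Since $\rho_b\le\sqrt{2n}$,
$$\frac{\rho_b}{\sigma_b}\ \le\ \rho_b^2+\frac{\mathbf 1[\sigma_b\ge1/n]}{\sigma_b^2}+\frac{\sqrt{2n}\,\mathbf 1[\sigma_b<1/n]}{\sigma_b}.$$
We have $\Pr[\sigma_b\le t]=O(t^2)$, so the last two terms have expectation $O(\log n)$. Sum over $b$ and apply Lemmas 4.2 and 4.3. □

### 4.3 Euclidean costs

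For $q=1$, the cells are bounded by hyperbolas, and a collar widens when its hyperbola is close to a ray. We show that this forces a blue point to lie near the extension of an edge of $M$. Put $L=\lambda+1$.

**Lemma 4.5.** *Let $b,d$ be points at distance $\sigma\le2L$, and let $|\mu|\le\sigma$. The points $z$ within distance $L$ of both that satisfy $\mu<\|z-b\|-\|z-d\|\le\mu+\eta$ form a set of area at most*
$$2L^2\min\Bigl\{\pi,\ \frac{2\eta}{\sqrt{\sigma^2-\mu^2}}\Bigr\}.$$

*Proof.* On each side of the line $bd$, use elliptic coordinates
$$\|z-b\|+\|z-d\|=\sigma\cosh\xi,\qquad\|z-b\|-\|z-d\|=\sigma\cos\nu,$$
with $\xi\ge0$ and $0\le\nu\le\pi$. The area element is $(\sigma/2)^2(\cosh^2\xi-\cos^2\nu)\,d\xi\,d\nu$. Our points satisfy $(\sigma/2)\cosh\xi\le L$, and $\int_0^\xi\cosh^2s\,ds\le\cosh^2\xi$. So those with $\nu$ in an interval $J$ have area at most $2L^2|J|$.

Write $\mu=\sigma\cos\nu_0$. Our points have $\nu<\nu_0$, and concavity of the sine on $[0,\pi]$ gives
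$$\eta\ \ge\ \sigma\int_\nu^{\nu_0}\sin s\,ds\ \ge\ \tfrac12(\nu_0-\nu)\,\sigma\sin\nu_0.$$
Since $\sigma\sin\nu_0=\sqrt{\sigma^2-\mu^2}$, the bound follows. □

**Lemma 4.6.** *For $q=1$, we have $\mathbb E\mathcal A=O(n\eta L^{7/2}\log n)$.*

*Proof.* A point $z$ in the collar of $b$ has $\|z-b\|\le L$. The part of the collar where $\varphi_y(z)=\lambda$ lies in an annulus of area $O(L\eta)$.

Elsewhere, $\varphi_y(z)=\|z-d\|+y(d)$ for a blue point $d\ne b$ with $\|z-d\|\le L$. For each such pair $(b,d)$ we apply Lemma 4.5 with $\sigma=\|b-d\|$ and $\mu=y(d)-y(b)$. Pairs with $\mu=0$ contribute $O(L^2\eta/\sigma)$ each. The expected sum of $1/\sigma$ over all blue pairs with $\sigma\le2L$ is $O(nL)$, so these pairs contribute $O(n\eta L^3)$ in expectation.

**Bounding $\mu$.** Suppose that $\mu\ne0$. Write $\{b,d\}=\{u,v\}$ with $y(u)>y(v)\ge0$. Then $M$ matches $u$ to a red point $a$ at distance $\ell=y(a)-y(u)\le L$. Feasibility of $(a,v)$ gives $|\mu|\le\|a-v\|-\ell$.

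Let $\theta\in[0,\pi]$ be the angle between the vectors $u-a$ and $v-u$. By the law of cosines,
$$\sigma-|\mu|\ \ge\ \sigma+\ell-\|a-v\|\ =\ \frac{2\sigma\ell(1-\cos\theta)}{\sigma+\ell+\|a-v\|}\ \ge\ \frac{\sigma\ell\theta^2}{16L}.$$
The last step uses $1-\cos\theta\ge2\theta^2/\pi^2$ and the fact that the denominator is at most $6L$. In particular $|\mu|\le\sigma$, and $\sigma^2-\mu^2\ge\sigma^2\ell\theta^2/(16L)$. The pair therefore contributes at most $2L^2g(a,u,v)$, where
$$g(a,u,v)=\min\Bigl\{\pi,\ \frac{8\eta\sqrt{L/\ell}}{\sigma\theta}\Bigr\}.$$
Set $g=0$ if $\ell>L$ or $\sigma>2L$. Each pair $(u,v)$ arises from at most two pairs $(b,d)$, so it remains to show that
$$\mathbb E\sum_v\ \sum_{(a,u)\in M,\ u\ne v}g(a,u,v)=O(n\eta L^{3/2}\log n).\tag{3}$$

**Removing the dependence on $v$.** The matching $M$ depends on $v$. However, by Lemma 2.2(2), every edge of $M$ that avoids $v$ is admissible under the Hungarian potential of $X^--v$ at time $\lambda$. These admissible edges form a forest $F_v$, which has fewer than $2n$ edges and does not depend on the position of $v$.

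Condition on $X^--v$, and fix an edge $(a,u)\in F_v$ of length $\ell\le L$. We integrate over $v$ in polar coordinates $(\sigma,\theta)$ about $u$. Since $\sigma\le\sqrt{2n}$ and $\eta\ge\eta_0$,
$$\int_0^\pi g\,d\theta=O\Bigl(\frac{\eta\sqrt{L/\ell}}{\sigma}\log n\Bigr).$$
The density of $v$ is $O(1/n)$, and $g$ vanishes for $\sigma>2L$. So the conditional expectation of $g(a,u,v)$ is $O(n^{-1}\eta L^{3/2}\ell^{-1/2}\log n)$. Finally,
$$\mathbb E\sum_{(a,u)\in F_v}\|a-u\|^{-1/2}\ \le\ 2n+\mathbb E\sum_{\substack{(a,u)\in A\times B\\ \|a-u\|<1}}\|a-u\|^{-1/2}\ =\ O(n).$$
Summing over the $n$ choices of $v$ proves (3). □

Lemmas 4.1 and 4.6 establish (2) with $\gamma=7/2$. Theorem 3.1 then gives expected time $\tilde O(n\min\{m,n^{2/11}\}^{9/2})$, which proves Theorem 1.2.
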